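# ON THE NONCONVERGENCE OF AN ADAPTIVE INDEPENDENCE SAMPLER: A COUNTEREXAMPLE AND A SHARP TAIL CONDITION

Claude

*Autonomous unpublished manuscript*

Andrieu and Moulines stated a central limit theorem for an independence sampler whose mixture proposal is fitted by on-line EM. We show that it can fail under their hypotheses. We fit a symmetric mixture of two normal distributions, with stepsizes of order $k^{-a}$, $1/2<a\le1$, to a strongly log-concave target on $\mathbb R^3$ that is arbitrarily close to a normal distribution. From any nonzero start the parameter almost surely circles forever, and the rescaled sample mean has no limit law.

We then find the exact tail condition that excludes this behavior. Let $\Omega$ be convex, with $\Omega(0)=0$ and $\Omega(r)\ge r$. The parameter of this sampler converges for every target density on $\mathbb R^3$ of order $O(e^{-\Omega(|x|)})$ if and only if $\int^\infty r^{-2}\log\Omega(r)\,dr=\infty$. In dimensions one and two, exponential tails suffice.

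**1. Introduction.** An adaptive Markov chain Monte Carlo (MCMC) algorithm estimates an integral $\pi(f)$ by averaging $f$ along a sequence whose transition kernel $P_\theta$ is retuned during the simulation. Andrieu and Moulines [2] studied tuning by stochastic approximation,

$$X_{k+1}\sim P_{\theta_k}(X_k,\cdot),\qquad \theta_{k+1}=\theta_k+\gamma_kH(\theta_k,X_{k+1}).\tag{1}$$

Their law of large numbers allows $\theta_k$ to wander, whereas their central limit theorem (CLT), [2, Theorem 9], assumes that it converges.

In their final application, $P_\theta$ is an independence Metropolis–Hastings kernel and (1) is an on-line EM algorithm. The algorithm fits a mixture to $\pi$ by reducing a Kullback–Leibler divergence $w(\theta)$. Part 2 of [2, Theorem 21] asserts a CLT for this sampler, normalized by the asymptotic standard deviation at a random stationary point of $w$. The proof, however, only shows that $\theta_k$ approaches the *set* of stationary points. We ask when it has a limit.

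The simplest mixture already exhibits the difficulty. For $\theta\in\mathbb R^d$, let

$$\tilde q_\theta=\tfrac12\mathcal N(\theta,I)+\tfrac12\mathcal N(-\theta,I).\tag{2}$$

Then, up to an additive constant in $w$,

$$H(\theta,x)=x\tanh\langle\theta,x\rangle-\theta,\qquad w(\theta)=\frac{|\theta|^2}2-\int\log\cosh\langle\theta,x\rangle\,\pi(dx).\tag{3}$$

The answer depends on the tails of $\pi$ through the integral

$$I(\Omega)=\int_1^\infty\frac{\log(1+\Omega(r))}{r^2}\,dr .$$

With $\gamma_k\sim ck^{-a}$, $1/2<a\le1$, and the sampler specified in Section 2, we obtain the following results.

1. Let $d=3$. For a suitable, arbitrarily small perturbation $\pi$ of $\mathcal N(0,2I)$, the model (2) satisfies all the hypotheses of [2, Theorem 21]. Yet, if the parameter is started and restarted away from $0$, its limit set is almost surely a circle. The first coordinate of $n^{-1/2}\sum_{k\le n}X_k$ does not converge in law, even after division by an arbitrary positive random variable (Theorem 8).
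2. For the same sampler and convex $\Omega$ with $\Omega(0)=0$ and $\Omega(r)\ge r$, a counterexample with $\pi(x)=O(e^{-\Omega(|x|)})$ exists exactly when $I(\Omega)<\infty$ (Corollary 11). Thus tails of order $\exp(-e^{r/\log r})$ force convergence, and tails of order $\exp(-e^{r/\log^2r})$ do not. For $d\le2$ there is no counterexample with $\pi(x)=O(e^{-|x|})$.
3. When $a>2/3$, the same tail condition, imposed on the sufficient statistic, gives convergence and the CLT in any dimension. This holds for all naturally parametrized models satisfying the hypotheses of [2] and a mild growth condition (Theorem 10).

The threshold has a short explanation. An observation at distance $R$ contributes to $w$ a function that is analytic in a strip of width about $1/R$. Very light tails therefore make $w$ quasianalytic. With heavier tails, mass placed near radius $R$ can modify the spherical harmonic of degree $\ell$ of $w$ at a cost of about $e^{C\ell/R}$. This leaves enough freedom to prescribe a spiral. The integral $I$ is the one in Levinson's log-log theorem [14].

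Smooth functions with spiralling gradient lines are classical [1, 8, 15], and our spiral belongs to that family. Boyles [5] gave a circling generalized EM sequence, and Dereich and Kassing [10] gave a circling diffusion. In those examples the objective or the update is designed for the purpose. Here both are dictated by (2), and only the target is chosen. When the target itself has the form (2), population EM is known to converge [19].

For general targets, the analysis of on-line EM in [7] also concludes with convergence to a set. Later CLTs for adaptive MCMC [3, 13] assume that the kernels or their averaged variances converge. Convergence of stochastic gradient schemes to a point was proved under a Łojasiewicz inequality by Tadić [17] for $a>3/4$, and by Dereich and Kassing [9] for $a>2/3$. In their neural network examples the inequality comes from boundedness of the data. Our third result uses their method, and what is new in it is the tail condition that yields the inequality.

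Section 2 defines the sampler and estimates its noise. Section 3 constructs the target, and Section 4 shows that the CLT fails for it. Section 5 contains the convergence results. Technical proofs are collected in three appendices.

**2. The sampler and its noise.** Since $\pi$ denotes the target, we write $\varpi=3.14\ldots$. The letter $C$ stands for constants that may change from line to line. In pathwise bounds they may be random.

2.1. *Assumptions.* We use the models of [2, Section 7] in their natural parametrization. Given a measure $\mu$ on a compact set of labels $\mathsf z$ and a statistic $T(x,\mathsf z)$, set, for $\xi\in\Xi$,

$$\psi_x(\xi)=\log\int e^{\langle T(x,\mathsf z),\xi\rangle}\mu(d\mathsf z),\qquad \tilde q_\xi(x)=e^{\psi_x(\xi)-\psi(\xi)},$$

where $\psi$ normalizes $\tilde q_\xi$. Let $T(x)$ be the $\mu$-essential supremum of $|T(x,\cdot)|$. For $\theta$ in the range $\Theta$ of the statistic, let $\hat\xi(\theta)$ maximize $\langle\theta,\xi\rangle-\psi(\xi)$.

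Fix $\iota\in(0,1)$ and a density $\zeta$. The kernel $P_\theta$ is the independence sampler with proposal $q_\theta=(1-\iota)\tilde q_{\hat\xi(\theta)}+\iota\zeta$, and

$$H(\theta,x)=\nabla\psi_x(\hat\xi(\theta))-\theta,\qquad h(\theta)=\pi(H(\theta,\cdot)),\qquad w(\theta)=K(\pi\|\tilde q_{\hat\xi(\theta)}).$$

The stationary set is $\mathcal L=\{\nabla w=0\}$.

As in [2], the recursion is stabilized by restarts. Compact sets $\mathcal K_0,\mathcal K_1,\ldots$ exhaust $\Theta$, each lying in the interior of the next. After $j$ restarts, (1) runs with stepsizes $\gamma_j,\gamma_{j+1},\ldots$ until the parameter leaves $\mathcal K_j$. Every run begins in $\mathsf K\times\mathcal K_0$, where $\mathsf K$ is a fixed compact set.

Write $\|f\|_V=\sup|f|/V$. We assume the following throughout.

(B1) Conditions (E1)–(E3) of [2] hold, namely:

- $\Xi$ and $\Theta$ are open, $T(x)<\infty$, $\psi$ is $C^2$ and $\hat\xi$ is $C^1$;
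- $\mathcal L$ and the sublevel sets of $w$ are compact, and $w(\mathcal L)$ has empty interior;
- $\pi/\zeta$ is bounded, $(1+T)\tilde q_\xi/\zeta$ is bounded locally uniformly in $\xi$, and $\zeta((1+T)V)<\infty$ for some $V\ge1$ that is bounded on $\mathsf K$.

In addition, $\|T\|_{V^\beta}<\infty$ for every $\beta>0$.

(B2) The stepsizes $\gamma_k\in(0,1)$ are nonincreasing, and $\gamma_k\sim ck^{-a}$ with $c>0$ and $1/2<a\le1$.

These assumptions imply those of [2, Theorem 21]. Differentiating $\nabla\psi(\hat\xi(\theta))=\theta$ shows that $\nabla^2\psi(\hat\xi(\theta))$ is positive definite and that

$$h(\theta)=-\nabla^2\psi(\hat\xi(\theta))\nabla w(\theta).\tag{4}$$

Our main example is the following.

(G) The mixture is (2), $\zeta(x)\propto e^{-|x|}$, and $\pi$ is a density on $\mathbb R^d$ with $\pi(x)\le Ce^{-|x|}$.

Condition (G) implies (B1). Take $\mu$ uniform on $\{-1,1\}$, $T(x,\mathsf z)=\mathsf zx$, $\psi(\xi)=|\xi|^2/2$, $\hat\xi(\theta)=\theta$ and $V(x)=e^{|x|/2}$. The reference measure is then $\mathcal N(0,I)$. Applying the normal distribution function to each coordinate turns it into Lebesgue measure, as [2] requires, without changing the algorithm. By (3), $w$ is smooth and tends to infinity, and $\mathcal L$ is bounded. Sard's theorem shows that $w(\mathcal L)$ is null. The other conditions are immediate.

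2.2. *Results quoted from* [2]. Let $G_\theta=\sum_{j\ge0}(P_\theta^j-\pi)$, so that $G_\theta f$ solves Poisson's equation, and let

$$\sigma^2(\theta,f)=\pi\{(G_\theta f)^2-(P_\theta G_\theta f)^2\}.$$

This is the variance obtained in the proof of [2, Theorem 9]; display (38) there is misprinted. Under (B1) and (B2) we have the following facts.

(F1) Almost surely there are finitely many restarts, and $d(\theta_k,\mathcal L)\to0$ [2, Theorem 11].

(F2) For $0<\beta\le1$, the map $\theta\mapsto H(\theta,\cdot)$ is locally bounded and locally Lipschitz in $\|\cdot\|_{V^\beta}$. So are $\theta\mapsto P_\theta$ and $\theta\mapsto G_\theta$ in the corresponding operator norm [2, Propositions 3 and 18–20].

(F3) For (1) without restarts and compact $\mathcal K\subset\Theta$, we have $\sup_k\mathbb E[V(X_k)\mathbb 1\{\theta_0,\ldots,\theta_k\in\mathcal K\}]<\infty$ [2, Lemma 5].

(F4) If $\theta\mapsto f_\theta$ is locally bounded and locally Lipschitz in $\|\cdot\|_{V^{1/2}}$, then $n^{-1}\sum_{k\le n}\{f_{\theta_k}(X_k)-\pi(f_{\theta_k})\}\to0$ almost surely, restart times being omitted [2, Proposition 7].

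(F5) Suppose that $\theta_k\to\theta_\infty$ almost surely and $\|f\|_{V^\alpha}<\infty$ for some $\alpha<1/2$. Then $n^{-1/2}\sum_{k\le n}\{f(X_k)-\pi(f)\}$ converges in law to $\sigma(\theta_\infty,f)N$, where $N$ is an independent standard normal variable [2, Theorem 9].

2.3. *Two estimates.* By (F1) and the strong Markov property, it is enough to prove almost sure asymptotic statements for (1) without restarts, on the event that $\theta_k$ stays in a fixed compact set $\mathcal K$. We do so without further mention, and we set martingale increments to zero after the exit from $\mathcal K$.

Let $\{\mathcal F_k\}$ be the natural filtration. We write $O^*(k^{-b})$ for a quantity that is almost surely $O(k^{-b+\delta})$ for every $\delta>0$. By (F3) and the Borel–Cantelli lemma, $V(X_k)=O(k^2)$. Hence (F2) gives $|\theta_{k+1}-\theta_k|=O^*(k^{-a})$.

LEMMA 1. *Let $f_k$ be $\mathcal F_k$-measurable random functions. Suppose that, for each $\beta>0$, $\|f_k\|_{V^\beta}$ is bounded by a constant and $\|f_k-f_{k-1}\|_{V^\beta}=O^*(k^{-a})$. Then the martingale increments $D_{k+1}=G_{\theta_k}f_k(X_{k+1})-P_{\theta_k}G_{\theta_k}f_k(X_k)$ satisfy*

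$$\mathbb E[D_{k+1}^4\mid\mathcal F_k]\le C_\beta\|f_k\|_{V^\beta}^4V^{4\beta}(X_k),\qquad 0<\beta\le1/4,\tag{5}$$

*and*

$$\sum_{k\ge n}\gamma_kD_{k+1}=O^*(n^{1/2-a}),\qquad \sum_{k\ge n}\gamma_k\{f_k(X_{k+1})-\pi(f_k)-D_{k+1}\}=O^*(n^{1-2a}).$$

For smooth $F$, apply the lemma to $f_k=\langle\nabla F(\theta_k),H(\theta_k,\cdot)\rangle$. With Taylor's formula this gives

$$F(\theta_{k+1})-F(\theta_k)=\gamma_k\langle\nabla F,h\rangle(\theta_k)+e_k-e_{k+1},\tag{6}$$

$$e_n=\sum_{k\ge n}\gamma_kD_{k+1}+O^*(n^{1-2a})=O^*(n^{1/2-a}).\tag{7}$$

The next lemma says that a very weak drift cannot hold the parameter against the noise. Its proof is a variant of the trap avoidance arguments of [6, 16].

LEMMA 2. *Assume* (G) *and let $F$ be smooth. The event on which $F(\theta_k)\to0$, $\langle\nabla F,h\rangle(\theta_k)=O(1/k)$ and $\liminf_k|\theta_k|\,|\nabla F(\theta_k)|>0$ has probability zero.*

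Both lemmas are proved in Appendix A.

**3. Construction of the target.** In this section and the next, $d=3$ and we are given $\Omega$ and $\pi_0$ as follows.

(C) The function $\Omega$ is nondecreasing, $\Omega(r)\ge r$ and $I(\Omega)<\infty$. The density $\pi_0$ is continuous and rotation invariant, $\pi_0(x_1^2)>1$, and $C^{-1}e^{-\Omega(|x|)}\le\pi_0(x)\le Ce^{-|x|}$.

Write $\theta=r\omega$ with $\omega\in S^2$. For the target $\pi_0$, the criterion (3) is a function $w_0(r)$, and $w_0'(r)=r-\pi_0(x_1\tanh rx_1)$. The subtracted term is bounded and strictly concave on $[0,\infty)$, and its slope at $0$ exceeds $1$. So $w_0'$ has exactly two zeros there, $0$ and some $r_0>0$, and both are simple.

We shall perturb $\pi_0$ so that the sphere of radius $r_0$ remains invariant under the mean field while $w$ takes prescribed values on it.

Let $R_\ell$ be the largest integer $R\ge1$ with $R+\Omega(2\cdot10^4R/r_0)\le\sqrt\ell$, and let $R_\ell=1$ if there is none. For a function $g$ on $S^2$ with spherical harmonic components $g_\ell$, define

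$$\|g\|_*=\sup_{\ell\ge0}e^{13\ell/R_\ell}\|g_\ell\|_{L^2}.$$

Since $\ell/R_\ell\ge\sqrt\ell$, this norm dominates every $C^m$ norm.

PROPOSITION 3. *Let $g$ be even, with $\|g\|_*<\infty$. There is a smooth even function $p$ on $\mathbb R^3$ with $\int p=0$ and*

$$|\partial^\alpha p(x)|\le C_\alpha e^{-\Omega(|x|)}\quad\text{for every multi-index }\alpha,\tag{8}$$

*such that $u(\theta)=-\int\log\cosh\langle\theta,x\rangle\,p(x)\,dx$ satisfies $u(r_0\omega)=g(\omega)-g_0$ and $\partial_ru(r_0\omega)=0$ for all $\omega\in S^2$.*

We now choose $g$. Let $\mathbf e_1,\mathbf e_2,\mathbf e_3$ be the standard basis, let $z=\langle\omega,\mathbf e_3\rangle$, and let $\varphi$ be the longitude. On $\{0<z<1\}$ put

$$s=\log\frac{\sqrt{1-z^2}}z,\qquad\chi=\varphi-s,\qquad\Psi=s+\sin\chi .$$

The function $\Psi$ is analytic. It tends to $-\infty$ at the pole and to $+\infty$ at the equator $E=\{z=0\}$. The spherical gradients of $\varphi$ and $s$ are orthogonal, with squared lengths $(1-z^2)^{-1}$ and $z^{-2}(1-z^2)^{-1}$. Hence

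$$\langle\nabla\chi,\nabla\Psi\rangle=\frac{\cos\chi-z^{-2}(1-\cos\chi)}{1-z^2},\qquad|\nabla\Psi|^2=\frac{\cos^2\chi+z^{-2}(1-\cos\chi)^2}{1-z^2}\ge\frac12.\tag{9}$$

PROPOSITION 4. *There is an even function $g$ with $\|g\|_*<\infty$ whose derivatives of every positive order vanish on $E\cup\{\pm\mathbf e_3\}$, and which equals $\Phi\circ\Psi$ on $\{0<z<1\}$. Here $\Phi$ is smooth, $\Phi'<0$, and*

$$|\Phi'(t+\delta)|\le e^{-\delta t^2}|\Phi'(t)|,\qquad t\ge1,\ \delta\ge0.\tag{10}$$

Propositions 3 and 4 are proved in Appendices B and C. Only the second needs $I(\Omega)<\infty$. Fix this $g$ and the corresponding $p$, and set

$$\pi=\pi_0+\epsilon p,\qquad y=r-r_0.$$

LEMMA 5. *For small $\epsilon>0$, $\pi$ is a positive even density satisfying* (G), *and $\pi(xx^{\mathrm T})-I$ is positive definite. There are smooth functions $W$ and $\lambda>0$ on $\{r>0\}$ such that*

$$w=\mathrm{const}+\epsilon g(\omega)+y^2W(r,\omega),\qquad\partial_rw=y\lambda(r,\omega).\tag{11}$$

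*Moreover, $\mathcal L=\{0,\pm r_0\mathbf e_3\}\cup r_0E$.*

PROOF. The first assertions hold because $p/\pi_0$ is bounded. Up to a constant, $w=w_0+\epsilon u$, which gives the first formula in (11). The function $\partial_ru$ is bounded, is Lipschitz in $r$, and vanishes at $r=0$ and $r=r_0$. Therefore

$$|\partial_ru|\le C\min(r,|y|,1)\le C|w_0'(r)|.$$

This gives the second formula for small $\epsilon$. By (9), the critical points of $g$ are exactly the poles and the points of $E$. $\square$

**4. Failure of the central limit theorem.** Let $\pi$ be as in Lemma 5, and suppose that every run starts with a nonzero parameter. This restriction is needed because $H(0,\cdot)=0$. We write $r_k,y_k,\omega_k,z_k$ for the coordinates of $\theta_k$, and put $\tau_k=\epsilon\gamma_k/r_k^2$.

We first show that $\omega_k$ approaches the equator more slowly than any negative power of $k$. The remaining noise, which is polynomially small, will then be negligible compared with the spacing of the spiral.

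PROPOSITION 6. *Almost surely $r_k\to r_0$, $z_k\to0$, the sign of $z_k$ is eventually constant, and $1/z_k=O^*(1)$. Moreover, there is $\eta>0$ such that, for every smooth $F$ on $S^2$,*

$$F(\omega_{k+1})-F(\omega_k)=-\tau_k\langle\nabla F,\nabla g\rangle(\omega_k)+e^F_k-e^F_{k+1},\qquad e_k^F=O(k^{-\eta}).\tag{12}$$

PROOF. *Step 1: the origin is avoided.* With $t=\langle\omega_k,X_{k+1}\rangle$,

$$r_{k+1}\ge\langle\theta_{k+1},\omega_k\rangle=(1-\gamma_k)r_k+\gamma_kt\tanh(r_kt)>0.$$

Since $|H(\theta,x)|\le|\theta|(1+|x|^2)$, we also have $|\omega_{k+1}-\omega_k|=O^*(k^{-a})$. By Lemma 5 we can choose $\delta,M>0$ so that the functions

$$f_\omega(x)=(1-\delta)\min(\langle\omega,x\rangle^2,M)-1$$

satisfy $\inf_\omega\pi(f_\omega)>0$. For small $r_k$ we then have $r_{k+1}\ge r_k\{1+\gamma_kf_{\omega_k}(X_{k+1})\}$. By Lemma 1 and $\sum\gamma_k^2<\infty$, the product of these factors is infinite. Hence $r_k$ does not tend to $0$.

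The increments of $\theta_k$ tend to zero, so its limit set is connected. By (F1), $y_k\to0$, and $\omega_k$ approaches either a pole or $E$.

*Step 2: the radial error.* Apply (6) to a smooth function equal to $y$ near the sphere. With $\lambda_k=\lambda(r_k,\omega_k)$ and $\tilde y_k=y_k+e_k$, it reads

$$\tilde y_{k+1}=(1-\gamma_k\lambda_k)\tilde y_k+\gamma_k\lambda_ke_k.$$

Eventually $\lambda_k\ge\lambda_0:=\frac12\min_\omega\lambda(r_0,\omega)$. Fix $0<\eta<\min(a-\frac12,c\lambda_0/2)$. For large $k$, the bounds $|\tilde y_k|\le Ak^{-\eta}$ and $|e_k|\le Ak^{-\eta}/2$ imply

$$|\tilde y_{k+1}|\le Ak^{-\eta}(1-\eta/k)\le A(k+1)^{-\eta}.$$

Thus $y_k=O(k^{-\eta})$. Summing (6) for $y^2$ now gives $\sum_{k\ge n}\gamma_ky_k^2=O(n^{-\eta})$.

By (11), the derivative of $F(\omega)$ along $h=-\nabla w$ is $-\epsilon r^{-2}\langle\nabla F,\nabla g\rangle+O(y^2)$. So (12) follows from (6) and (7).

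*Step 3: polynomial rates have probability zero.* Fix $\delta>0$. We claim that the event

$$d(\omega_k,E\cup\{\pm\mathbf e_3\})=O(k^{-\delta})\tag{13}$$

is null. Regard vector fields as differential operators. By (11), $h=h^0-\epsilon r^{-2}\nabla g$, where

$$h^0=-y\lambda\,\partial_r-y^2r^{-2}\nabla_\omega W.$$

For smooth $b(\omega)$ we have $h^0b=O(y^2)$ and $h^0(y^jb)=-j\lambda(r_0,\cdot)\,b\,y^j+O(|y|^{j+1})$. Given an integer $M\ge1/\eta$, we can therefore choose smooth $b_2,\ldots,b_{M-1}$ successively so that

$$F=\langle\omega,\mathbf e_i\rangle+\sum_{j=2}^{M-1}b_j(\omega)y^j\qquad\text{satisfies}\qquad h^0F=O(|y|^M).$$

Take $i=3$ for paths approaching $E$ and $i=1$ for paths approaching a pole. Then $F(\theta_k)\to0$, and $|\nabla F(\theta_k)|$ stays away from $0$. On (13), the flatness of $g$ gives $\nabla g(\omega_k)=O(1/k)$, so $hF(\theta_k)=O(1/k)$. Lemma 2 proves the claim.

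*Step 4: the poles are avoided.* On $\{0<z<1\}$ we have $\partial_z\Psi=(1-\cos\chi)s'(z)\le0$, so $\langle\nabla z,\nabla g\rangle\ge0$. If $\omega_k\to\mathbf e_3$, summing (12) for $F=z$ gives $1-z_n\le e_n^z=O(n^{-\eta})$, which Step 3 excludes. The other pole is symmetric. Hence $z_k\to0$.

*Step 5: the lower bound.* Put $\tilde z_k=z_k+e_k^z$, and fix $0<\delta<\eta$ and $M>1+1/\delta$. By (12) and flatness, $|\tilde z_{k+1}-\tilde z_k|\le C|z_k|^M$.

If $k$ is large and $|\tilde z_k|\ge k^{-\delta}$, then $|z_k|\le2|\tilde z_k|$. So $\tilde z_{k+1}$ has the sign of $\tilde z_k$. Since $t-Ct^M$ increases near $0$, we also get

$$|\tilde z_{k+1}|\ge k^{-\delta}-Ck^{-M\delta}\ge(k+1)^{-\delta}.$$

By Step 3, the inequality $|\tilde z_k|\ge k^{-\delta}$ holds for infinitely many $k$. It therefore holds for all large $k$, with a constant sign. Since $\delta$ is arbitrarily small, the proof is complete. $\square$

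The longitude turns out to be asymptotically deterministic. Define

$$J(t)=\int_0^t\frac{dv}{|\Phi'(v)|},\qquad\bar\varphi_n=J^{-1}\Big(\sum_{k<n}\gamma_k\Big).$$

By (10), $J(t+\delta)/J(t)\to\infty$ for every $\delta>0$. Consequently

$$\bar\varphi_n\uparrow\infty,\qquad\bar\varphi_n-\bar\varphi_{\lceil\delta n\rceil}\to0\quad(0<\delta<1).\tag{14}$$

For the same reason, the shifts of time and of stepsizes caused by finitely many restarts change $\bar\varphi_n$ by $o(1)$.

PROPOSITION 7. *Almost surely, for a sign that does not depend on $n$,*

$$\theta_n=\pm r_0(\cos\bar\varphi_n,\sin\bar\varphi_n,0)+o(1).\tag{15}$$

PROOF. Since $g$ is even, we may replace $\theta_k$ by $-\theta_k$ and assume that eventually $z_k>0$. Lift the longitude to a real sequence $\varphi_k$ whose increments tend to zero. The gradient of $\varphi$ is single valued and smooth near $E$, so the proofs of (6) and (12) apply to it.

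Put $\tilde\varphi_k=\varphi_k+e_k^\varphi$. By (12), the increment of $(\tilde z_k,\tilde\varphi_k)$ equals the coordinate vector of $\nabla\Psi(\omega_k)$ multiplied by

$$\alpha_k=\tau_k|\Phi'(\Psi(\omega_k))|=O(k^{-a}).$$

Let $\chi_k$ and $\Psi_k$ be the values of $\chi$ and $\Psi$ at $(\tilde z_k,\tilde\varphi_k)$. Near $E$, each derivative of these functions is bounded by a power of $1/z$, and $1/z_k=O^*(1)$. So $\chi_k$ and $\Psi_k$ differ by $o(1)$ from the values at $(z_k,\varphi_k)$. Taylor's formula gives

$$\chi_{k+1}-\chi_k=\alpha_k\{\langle\nabla\chi,\nabla\Psi\rangle+o(1)\},\qquad\Psi_{k+1}-\Psi_k=\alpha_k\{|\nabla\Psi|^2+o(1)\},\tag{16}$$

where the gradients are evaluated at $(\tilde z_k,\tilde\varphi_k)$. Both increments are $O^*(k^{-a})$, and hence $o(k^{-1/2})$. The sequence $\Psi_k$ is eventually increasing, and it tends to infinity because $z_k\to0$.

By (9) and (16), the following hold for each $\delta>0$ and all large $k$.

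(a) If $d(\chi_k,2\varpi\mathbb Z)\le k^{-1/2}$, then $\chi_{k+1}>\chi_k$.

(b) If $d(\chi_k,2\varpi\mathbb Z)\ge\delta$, then $\chi_{k+1}-\chi_k\le-c_\delta(\Psi_{k+1}-\Psi_k)$, with $c_\delta>0$.

By (a), $\chi_k$ eventually makes no downward crossing of $2\varpi\mathbb Z$. By (b), for each $t\notin2\varpi\mathbb Z$, it eventually makes no upward crossing of $t+2\varpi\mathbb Z$. It is therefore bounded and convergent. Since $\Psi_k\to\infty$, (b) forces the limit to lie in $2\varpi\mathbb Z$. As $\varphi-\Psi=\chi-\sin\chi$, we conclude that $\varphi_k-\Psi_k\to0$ modulo $2\varpi$.

It remains to locate $\Psi_k$. Near $E$ we have $\frac12\le|\nabla\Psi|^2\le Ce^{2\Psi}$. By (10), such factors are absorbed by an arbitrarily small shift in the argument of $\Phi'$. Thus, for each $\delta>0$ and large $k$,

$$\gamma_k|\Phi'(\Psi_k+\delta)|\le\Psi_{k+1}-\Psi_k\le\gamma_k|\Phi'(\Psi_{k+1}-\delta)|.$$

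Since $J'$ increases on $[1,\infty)$, it follows that

$$J(\Psi_{k+1}-\delta)-J(\Psi_k-\delta)\le\gamma_k\le J(\Psi_{k+1}+\delta)-J(\Psi_k+\delta).$$

Summing, and using $J'\to\infty$, we obtain $|\Psi_n-\bar\varphi_n|\le2\delta$ for large $n$. $\square$

THEOREM 8. *Assume* (C) *and fix $\iota\in(0,1)$. For all sufficiently small $\epsilon>0$, the target $\pi=\pi_0+\epsilon p$ satisfies* (G) *and has the following properties. Take any stepsizes satisfying* (B2), *any exhaustion $\{\mathcal K_j\}$ and any nonzero starting and restarting parameters. Let $f(x)=x_1$, so that $\pi(f)=0$, and let $S_n=n^{-1/2}\sum_{k=1}^nf(X_k)$.*

1. *Almost surely* (15) *holds, and the limit set of $\{\theta_n\}$ is the circle $r_0E$.*
2. *There are $0<v_-<v_+$ such that the subsequential limit laws of $S_n$ are exactly the laws $\mathcal N(0,v)$ with $v_-\le v\le v_+$.*
3. *There is no random variable $\sigma\in(0,\infty)$ for which $S_n/\sigma$ converges in law.*

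*In particular, part 2 of* [2, Theorem 21] *is false as stated.*

PROOF. Part 1 follows from Proposition 7 and (14).

We next compute the asymptotic variance. Put $\varrho_\theta=q_\theta/\pi$. Accepted moves from $x$ have density $\min\{\varrho_\theta(x),\varrho_\theta(x')\}\pi(x')$, which is even in $x'$. Its total mass $A_\theta(x)$ is even in $x$ and bounded away from $0$. On odd functions, $P_\theta$ therefore acts as multiplication by $1-A_\theta$. So $G_\theta f=f/A_\theta$, and

$$\sigma^2(\theta,f)=\pi\{x_1^2(2/A_\theta-1)\}>0.$$

Let $v(\varphi)$ be its value at $\theta=\pm r_0(\cos\varphi,\sin\varphi,0)$. This is a continuous function of $\varphi$.

To see that $v$ is not constant, first take $\epsilon=0$, and write $A_i,\varrho_i$ for the functions at $\theta=r_0\mathbf e_i$. By rotation invariance,

$$A_i=\mathcal A\circ\varrho_i,\qquad\mathcal A(t)=\pi_0(\min(t,\varrho_1)).$$

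The function $\mathcal A$ is strictly increasing on the common range of $\varrho_1$ and $\varrho_2$. Since $\tilde q_{r_0\mathbf e_i}(x)\propto e^{-|x|^2/2}\cosh(r_0x_i)$, the difference $A_1-A_2$ has the sign of $x_1^2-x_2^2$. Exchanging $x_1$ and $x_2$ gives

$$v(\varpi/2)-v(0)=\pi_0\{(x_1^2-x_2^2)(1/A_2-1/A_1)\}>0.$$

Because $\pi/\pi_0=1+O(\epsilon)$ uniformly, the inequality persists for small $\epsilon$. Let $[v_-,v_+]$ be the range of $v$.

Now consider the process with restarts. Let $D_{k+1}$ be as in Lemma 1 with $f_k=f$, and set it to zero at restart times. The summation by parts in Appendix A, with unit weights, gives

$$\sum_{k\le n}\{f(X_k)-D_k\}=O^*(n^{1-a})=o(\sqrt n).$$

Apply (F4) to $P_\theta(G_\theta f)^2-(P_\theta G_\theta f)^2$, and then use (14) and (15). Almost surely,

$$\frac1n\sum_{k<n}\mathbb E[D_{k+1}^2\mid\mathcal F_k]=\frac1n\sum_{k<n}\sigma^2(\theta_k,f)+o(1)=v(\bar\varphi_n)+o(1).$$

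By (5), $n^{-2}\sum_{k<n}\mathbb E[D_{k+1}^4\mid\mathcal F_k]\to0$, so the conditional Lindeberg condition holds.

The martingale CLT [11, Corollary 3.1] now applies along every subsequence on which $v(\bar\varphi_n)$ tends to some $v$. It gives $S_n\to\sqrt v\,N$ stably, with $N$ standard normal and independent of the original probability space. By (14), the limit points of $v(\bar\varphi_n)$ fill $[v_-,v_+]$. This proves part 2.

By stability, both $\sqrt{v_-}\,N/\sigma$ and $\sqrt{v_+}\,N/\sigma$ are subsequential limits in law of $S_n/\sigma$. Their characteristic functions at $1$ are $\mathbb E\exp\{-v_\pm/(2\sigma^2)\}$, and these differ. This proves part 3. $\square$

REMARK 1. Take $\pi_0=\mathcal N(0,2I)$ and $\Omega(r)=r+r^2$. By (8), $\log(\pi/\pi_0)$ and each of its derivatives are $O(\epsilon)$ uniformly on $\mathbb R^3$. So $\pi$ is smooth and strongly log-concave for small $\epsilon$.

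REMARK 2. The laws of large numbers in [2] are unaffected, and so is its Theorem 9. The rotation is very slow, since (10) gives $\bar\varphi_n=O((\log n)^{1/3})$. The proof also shows that $S_n/v(\bar\varphi_n)^{1/2}$ is asymptotically standard normal, so a normalization that changes with $n$ still works in this example.

**5. Convergence under a sharp tail condition.** We return to the general model and consider the following assumption.

(T) For all $r\ge0$, $\pi(T>r)\le Ce^{-\Omega(r)}$, where $\Omega$ is convex and strictly increasing, $\Omega(0)=0$ and $I(\Omega)=\infty$.

Given positive numbers $m_k$, let $\mathcal Q$ be the class of smooth functions that satisfy local bounds $|\partial^\alpha F|\le C^{|\alpha|+1}\alpha!\,m_{|\alpha|}$. Call $\mathcal Q$ *quasianalytic* if $m_k/m_{k-1}$ is nondecreasing, grows at most exponentially, and $\sum_km_{k-1}/(km_k)=\infty$. We use three properties of such classes, taken from Bierstone and Milman [4, Sections 2–4 and 6].

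- $\mathcal Q$ contains the analytic functions and is closed under composition, differentiation and the implicit function theorem.
- A function in $\mathcal Q$ whose Taylor series at a point is zero vanishes near that point.
- For $F\in\mathcal Q$ and any point $\theta_*$, there is $\nu<1$ such that $|F-F(\theta_*)|^\nu\le C|\nabla F|$ near $\theta_*$. This is Łojasiewicz's inequality.

LEMMA 9. *Under* (B1) *and* (T), *$w$ belongs to a quasianalytic class.*

PROOF. Let $t_k=\Omega^{-1}(k)$ and $m_k=t_1\cdots t_k$. The sequence $t_k$ increases and $t_k/k$ is nonincreasing. Also,

$$\sum_{k\ge1}\frac1{kt_k}=\int_0^\infty\Big(\sum_{1\le k\le\Omega(r)}\frac1k\Big)\frac{dr}{r^2}=\infty.$$

So the class is quasianalytic. Moreover, $m_k\ge t_k^k\,k!/k^k\ge(t_k/e)^k$. Since $\Omega(vt_k)\ge vk$ for $v\ge1$,

$$\pi\{(T/t_k)^k\}\le1+C\int_1^\infty kv^{k-1}e^{-kv}\,dv\le1+C.$$

For complex $\xi'$ with $|\xi'|\le1/(4T(x))$, the difference $\psi_x(\xi+\xi')-\psi_x(\xi)$ is the logarithm of an average of numbers within $e^{1/4}-1$ of $1$. It is therefore analytic and bounded by $1$. Cauchy's estimates give $|\partial^\alpha\psi_x|\le\alpha!\,(CT(x))^{|\alpha|}$ for $\alpha\ne0$.

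Integrating against $\pi$ shows that $\xi\mapsto K(\pi\|\tilde q_\xi)-\psi(\xi)$ belongs to $\mathcal Q$. Finally, $\psi$ is analytic, and so is $\hat\xi$, which is a local inverse of $\nabla\psi$. $\square$

THEOREM 10. *Assume* (B1) *and* (B2). *Then $\theta_k$ converges almost surely to a point of $\mathcal L$, and the CLT in* (F5) *holds, in each of the following cases:*

1. (T) *holds and $a>2/3$;*
2. (G) *and* (T) *hold and $d=3$;*
3. (G) *holds and $d\le2$.*

PROOF. Put $u_k=|\nabla w(\theta_k)|$. By (4), on compact sets $|h|\le C|\nabla w|$ and $\langle\nabla w,h\rangle\le-|\nabla w|^2/C$. So (6) with $F=w$ shows that $w(\theta_k)$ has a limit $w_*$ and that

$$U_n:=\sum_{k\ge n}\gamma_ku_k^2<\infty.\tag{17}$$

The limit set $L$ of $\{\theta_k\}$ is a compact connected subset of $\mathcal L\cap\{w=w_*\}$.

*Case 1.* We argue in the manner of [9, 17]. Choose $b\in(1-a,a/2)$, and note that $b<2a-1$. For $F=w$, (5) gives $\mathbb E[D_{k+1}^2\mid\mathcal F_k]=u_k^2\,O^*(1)$. By (17), the martingale $\sum k^b\gamma_kD_{k+1}$ converges. Hence $e_n=O(n^{-b})$ in (7), and

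$$U_n\le C(|w(\theta_n)-w_*|+n^{-b}).$$

By Lemma 9 and compactness of $L$, for $\nu<1$ close to $1$ and large $n$ we have $U_n^\nu\le C(u_n+n^{-b\nu})$. Take $\nu$ so that also $a+b\nu>1$. Then

$$\gamma_nu_n\le\frac{\gamma_nu_n^2}{u_n+n^{-b\nu}}+\gamma_nn^{-b\nu}\le C\int_{U_{n+1}}^{U_n}\frac{dt}{t^\nu}+\gamma_nn^{-b\nu}.$$

The right side is summable. Applying (6) to the coordinate functions shows that $\theta_k$ converges.

*Cases 2 and 3.* Along each ray, $\partial_rw$ is strictly convex and vanishes at $0$. It thus has at most one positive zero, and $\partial_r^2w>0$ there. For $d=1$ this makes $\mathcal L$ finite, which proves the claim.

For $d=2,3$, these positive zeros form a smooth hypersurface $\Sigma\supset L\setminus\{0\}$. It is a radial graph over an open part of the unit sphere. Near $\Sigma$ we can write

$$w-w_*=t^2+\bar w,$$

where $t$ is smooth and vanishes on $\Sigma$, $\partial_rt>0$, and $\bar w$ is constant along rays.

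Suppose that $L$ is not a single point. Then every neighborhood of a point of $L$ contains a nontrivial connected subset of $L$. We claim that one of the following holds near some $\theta_*\in L\setminus\{0\}$:

(i) $\bar w=0$;

(ii) $\bar w=\pm y^m$ and $L=\Sigma\cap\{y=0\}$, where $m\ge2$ and $y$ is a local coordinate on $\Sigma$, extended to be constant along rays.

If $d=2$, then $L$ contains an arc of the curve $\Sigma$, which gives (i). If $d=3$, then $\bar w\in\mathcal Q$ by Lemma 9. Let $m$ be its least order of vanishing at points of $L\setminus\{0\}$. If $m=\infty$, quasianalyticity gives (i).

Otherwise, consider a point of order $m$. Some derivative of $\bar w|_\Sigma$ of order $m-1$ has nonzero gradient there and vanishes on $L$ nearby. So $L$ lies locally in a smooth curve and contains an arc of it. Along this arc $\bar w$ vanishes to order exactly $m$. Taylor's formula then gives (ii) at an interior point of the arc.

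Let $F$ be a smooth function on $\Sigma$ with $F(\theta_*)=1$, supported in a neighborhood of $\theta_*$ too small to contain $L$. In case (ii), choose it of the form $\beta(v)\beta(y)$. Here $\beta$ is a bump function equal to $1$ near $0$, and $v$ is a second local coordinate that is constant along the gradient lines of $y$ in $\Sigma$. Extend $F$ smoothly to $\mathbb R^d$, with small support, so that it is constant on short normal segments.

At points of $\Sigma$ near $L$, the vector $\nabla F$ is orthogonal to $\nabla t$, and in case (ii) also to $\nabla y$. The corresponding inner products are therefore $O(|t|)$ near $L$. Now $\nabla w=2t\nabla t\pm my^{m-1}\nabla y$, and $\nabla t$ and $\nabla y$ are linearly independent. Hence, near $L$,

$$|\langle\nabla F,\nabla w\rangle|\le C|t|(|t|+|y|^{m-1})\le C|\nabla w|^2,$$

where the terms in $y$ are omitted in case (i). By (6) and (17), $F(\theta_k)$ converges. This is impossible, because $F$ takes both values $0$ and $1$ on $L$. $\square$

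For $a\le2/3$ we make no claim beyond cases 2 and 3. For the model (2) in dimension three, Theorems 8 and 10 match over the whole range of stepsizes.

COROLLARY 11. *Consider the sampler of* (G) *with $d=3$, stepsizes satisfying* (B2), *and nonzero starting and restarting parameters. Let $\Omega$ be convex, with $\Omega(0)=0$ and $\Omega(r)\ge r$. The following are equivalent.*

1. *$I(\Omega)=\infty$.*
2. *For every target density $\pi(x)=O(e^{-\Omega(|x|)})$, $\theta_k$ converges almost surely.*
3. *For every such target and $f(x)=x_1$, $n^{-1/2}\sum_{k\le n}\{f(X_k)-\pi(f)\}$ converges in law.*

PROOF. Such a target satisfies $\pi(|x|>r)\le Ce^{-\Omega(r)/2}$. So statement 1 implies statement 2 by Theorem 10, and statement 2 implies statement 3 by (F5).

If $I(\Omega)<\infty$, take $\pi_0(x)\propto e^{-\Omega(\max(|x|,3))}$. This density is constant on the ball of radius $3$, so $\pi_0(x_1^2)\ge9/5$ and (C) holds. By (8) and Theorem 8, statement 3 fails. $\square$

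## APPENDIX A: PROOFS OF LEMMAS 1 AND 2

PROOF OF LEMMA 1. Inequality (5) follows from (F2), and it implies $\mathbb E[D_{k+1}^2\mid\mathcal F_k]=O^*(1)$. For $b<a-1/2$, the martingale $\sum k^b\gamma_kD_{k+1}$ thus has summable conditional variances and converges. Abel summation gives the first tail bound.

For the second we use the Poisson equation decomposition, as in [2]. With $v_k=P_{\theta_k}G_{\theta_k}f_k$,

$$f_k(X_{k+1})-\pi(f_k)-D_{k+1}=v_k(X_k)-v_k(X_{k+1}).$$

The sum of these terms over $n\le k<m$, with weights $\gamma_k$, equals

$$\gamma_nv_n(X_n)-\gamma_{m-1}v_{m-1}(X_m)+\sum_{n<k<m}\{\gamma_k(v_k-v_{k-1})+(\gamma_k-\gamma_{k-1})v_{k-1}\}(X_k).$$

By (F2), $v_k(X_k)$ and $v_{k-1}(X_k)$ are $O^*(1)$, and their difference is $O^*(k^{-a})$. Since $\gamma_k$ is monotone, summing over dyadic blocks gives $\sum_{k>n}(\gamma_{k-1}-\gamma_k)k^\delta=O(n^{\delta-a})$ for small $\delta$. The series therefore converges, and its tail is $O^*(n^{-a}+n^{1-2a})=O^*(n^{1-2a})$. $\square$

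PROOF OF LEMMA 2. Let $A$ be the event in question. With $D_k$ as in (7), set $Y_n=n^{a-1/2}\sum_{k\ge n}\gamma_kD_{k+1}$. By (5), (F3) and Burkholder's inequality, $Y_n$ is bounded in $L^4$. Summing (6) shows that $Y_n+n^{a-1/2}F(\theta_n)\to0$ on $A$. If $s_n\in\{-1,1\}$ is the sign of $-F(\theta_n)$, it follows that $|Y_n|-s_nY_n\to0$ on $A$.

Choose $A_n\in\mathcal F_n$ with $\mathbb P(A\triangle A_n)\to0$. Since $\mathbb E[s_nY_n\mathbb 1_{A_n}]=0$, uniform integrability gives $\mathbb E[|Y_n|\mathbb 1_{A_n}]\to0$. The $L^4$ bound then yields

$$\mathbb E\Big[\mathbb 1_{A_n}\,n^{2a-1}\sum_{k\ge n}\gamma_k^2\,\mathbb E[D_{k+1}^2\mid\mathcal F_k]\Big]=\mathbb E[Y_n^2\mathbb 1_{A_n}]\to0.\tag{18}$$

On the other hand, $q_\theta\ge c_0\pi$ for some $c_0>0$, so $P_\theta(x,\cdot)\ge c_0\pi$. Since $I-P_\theta$ has norm at most $2$ on $L^2(\pi)$,

$$\mathbb E[D_{k+1}^2\mid\mathcal F_k]\ge c_0\operatorname{Var}_\pi(G_{\theta_k}f_k)\ge\frac{c_0}4\operatorname{Var}_\pi\{\langle\nabla F(\theta_k),x\rangle\tanh\langle\theta_k,x\rangle\}.$$

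The last variance is continuous in $\theta_k$, and it is positive when $\theta_k$ and $\nabla F(\theta_k)$ are nonzero. On $A$, the normalized sum in (18) therefore has a positive lower limit. Truncating that sum at $1$ and applying Fatou's lemma gives $\mathbb P(A)=0$. $\square$

## APPENDIX B: PROOF OF PROPOSITION 3

After rescaling $x$ and the argument of $\Omega$, we may assume that $r_0=1$. We treat each even degree $\ell\ge2$ separately, using two spherical shells to meet the two conditions on $u$.

*The effect of one shell.* Let $\mathsf P_\ell$ be the Legendre polynomial. Evaluate the Legendre function of the second kind at $iy$, $y>0$, by Neumann's integral and by Heine's integral [18, Chapter XV]. Comparing the two gives

$$\int_{-1}^1\frac{y\,\mathsf P_\ell(t)}{y^2+t^2}\,dt=2(-1)^{\ell/2}K_\ell(y),\qquad K_\ell(y)=\int_0^\infty\big(y+\sqrt{1+y^2}\cosh v\big)^{-\ell-1}dv.$$

With $b_j=(j+\frac12)\varpi$, we have

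$$\cosh t=\prod_{j\ge0}\Big(1+\frac{t^2}{b_j^2}\Big),\qquad\log\Big(1+\frac{t^2}{b^2}\Big)=\int_b^\infty\Big(\frac2y-\frac{2y}{y^2+t^2}\Big)dy.$$

Let $N(x)=\#\{j:b_j\le x\}$. Since $\int_{-1}^1\mathsf P_\ell=0$, it follows that

$$-\int_{-1}^1\log\cosh(Rt)\,\mathsf P_\ell(t)\,dt=4(-1)^{\ell/2}\Lambda_\ell(R),\qquad\Lambda_\ell(R)=\int_0^\infty N(Ry)K_\ell(y)\,dy>0.\tag{19}$$

Fix a smooth probability density $\kappa$ supported in $[1,2]$, and put

$$p_{\ell,R}(x)=(-1)^{\ell/2}\,\frac{\kappa(|x|/R)}{R|x|^2}\,g_\ell\Big(\frac x{|x|}\Big).$$

This function is smooth and even, and its integral is zero. By the Funk–Hecke formula and (19),

$$-\int\log\cosh\langle r\omega,x\rangle\,p_{\ell,R}(x)\,dx=F_\ell(rR)\,g_\ell(\omega),\qquad F_\ell(R)=8\varpi\int\kappa(v)\Lambda_\ell(Rv)\,dv.\tag{20}$$

The left side of (19) shows that $|F_\ell'|\le C$ and $F_\ell(R)\le C\min(R,R^2)$, uniformly in $\ell$.

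*The size of $F_\ell$.* Note that $\mathbb 1\{x\ge2\}\le N(x)\le x\mathbb 1\{x\ge1\}$ and $K_\ell(y)\le2(1+y)^{-\ell}$. For a lower bound on $\Lambda_\ell$, use $y+\sqrt{1+y^2}\cosh v\le e^{y+v^2/2}$ on the region $2/R\le y\le3/R$, $v\le R^{-1/2}$. For $\ell\ge4$ and $R\ge1$ we obtain

$$R^{-3/2}e^{-4(\ell+1)/R}\le\Lambda_\ell(R)\le Re^{-(\ell-2)/(2R)}.$$

Hence, for large $\ell$,

$$\frac\ell{5R}\le-\log F_\ell(R)\le\frac{5\ell}R,\qquad1\le R\le\ell^{2/3}.\tag{21}$$

*The choice of two shells.* Let $E_\ell(R)=RF_\ell'(R)/F_\ell(R)$ be the derivative of $\log F_\ell$ with respect to $\log R$. By (21), for large $\ell$,

$$\log\frac{F_\ell(100R_\ell)}{F_\ell(R_\ell)}-\log\frac{F_\ell(10^4R_\ell)}{F_\ell(100R_\ell)}\ge\frac\ell{10R_\ell}\ge\log100.$$

The mean value theorem gives $R',R''\in[R_\ell,10^4R_\ell]$ with $\Delta:=E_\ell(R')-E_\ell(R'')\ge1$.

For each of the finitely many remaining $\ell$, choose any $R',R''>0$ with $\Delta\ne0$. This is possible because a positive function bounded by $C\min(R,R^2)$ cannot be a multiple of a power of $R$.

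Now define

$$p_\ell=\frac{E_\ell(R')}{\Delta\,F_\ell(R'')}\,p_{\ell,R''}-\frac{E_\ell(R'')}{\Delta\,F_\ell(R')}\,p_{\ell,R'}.$$

By (20), the transform of $p_\ell$ equals $g_\ell$ on the unit sphere and has zero radial derivative there.

For large $\ell$, (21) bounds both coefficients by $C\sqrt\ell\,e^{10\ell/R_\ell}\le e^{11\ell/R_\ell}$. On the support of $p_\ell$ we have $\Omega(|x|)\le\sqrt\ell\le\ell/R_\ell$. Since $\|g_\ell\|_{C^m}\le C_m\ell^{m+2}\|g_\ell\|_{L^2}$, we get

$$\sup_xe^{\Omega(|x|)}|\partial^\alpha p_\ell(x)|\le C_\alpha\,\ell^{|\alpha|+2}e^{-\sqrt\ell}\,\|g\|_*.$$

Thus $p=\sum_\ell p_\ell$ satisfies (8). Because $\Omega(r)\ge r$, the other assertions follow by dominated convergence. $\square$

## APPENDIX C: PROOF OF PROPOSITION 4

We construct a smooth step function $B$ for which $B(\Psi-v)$ has finite norm, and then average over $v$.

*A smooth step.* The sequence $R_\ell$ increases to infinity. If $R_\ell\le R$, then $\sqrt\ell<R+1+\Omega(CR)$. Therefore

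$$\sum_{\ell\ge1}\frac1{\ell R_\ell}=\sum_{R\ge1}\frac1{R(R+1)}\sum_{\ell\ge1:\,R_\ell\le R}\frac1\ell\le\sum_{R\ge1}\frac{1+2\log(R+1+\Omega(CR))}{R^2}.$$

This is finite because $I(\Omega)<\infty$. Choose $\delta_i>0$ with $\sum_\ell\ell^{-1}\min(1/R_\ell,\delta_i)\le2^{-i}$, and define $1/n_\ell=\sum_{i\ge1}\min(1/R_\ell,\delta_i)$. Then $n_\ell\ge1$ is nondecreasing, $n_\ell=o(R_\ell)$, and $\sum_\ell1/(\ell n_\ell)\le1$.

Let $\beta$ be the infinite convolution of the uniform densities on $[0,1/(\ell n_\ell)]$. By the classical construction in [12, Theorem 1.3.5], $\beta$ is a smooth density supported in $[0,1]$, and $B(t)=\int_t^\infty\beta$ satisfies

$$|B^{(k)}|\le2^k\,k!\,n_k^k,\qquad k\ge1.$$

*The norm of one step.* For $v\in\mathbb R$, the function $B(\Psi-v)$ equals $1$ near the pole and $0$ near the equator. It thus extends to a smooth even function $g^v$ on $S^2$. Let $v$ range over a bounded interval. The set where $0\le\Psi-v\le1$ then lies in a fixed compact subset of $\{0<z<1\}$.

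Let $L_1,L_2,L_3$ generate the rotations about the coordinate axes. On that compact set, analyticity gives $|L_i^j\Psi|\le j!\,C^j$ for $j\ge1$. By Faà di Bruno's formula,

$$\|L_i^kg^v\|_\infty\le k!\,C^k\sum_{j=1}^k\binom{k-1}{j-1}2^jn_j^j\le(3Ckn_k)^k.$$

The $L_i$ are skew-adjoint and preserve each space of spherical harmonics. For a harmonic $Y$ of degree $\ell$ and unit norm, $\sum_i\|L_iY\|_{L^2}^2=\ell(\ell+1)$. So, by Jensen's inequality, $\|L_i^kY\|_{L^2}\ge(\ell/2)^k$ for some $i$. Consequently

$$\|g^v_\ell\|_{L^2}\le C(Ckn_k/\ell)^k.$$

Take $k=\lceil13\ell/R_\ell\rceil$. For large $\ell$ we have $k\le\ell$, and $kn_k/\ell\le14n_\ell/R_\ell\to0$. The bound is then at most $Ce^{-k}$. It follows that

$$M(t)=1+\sup_{|v|\le t}\|g^v\|_*<\infty\qquad\text{for every }t\ge0.$$

*Averaging.* Set

$$\rho(v)=\frac{e^{-(1+|v|)^3}}{M(|v|)},\qquad g=\int_{\mathbb R}\rho(v)\,g^v\,dv.$$

Then $\|g\|_*<\infty$, and the integral converges in every $C^m$. Hence all derivatives of $g$ of positive order vanish on the equator and at the poles. On $\{0<z<1\}$ we have $g=\Phi\circ\Psi$, where

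$$\Phi'(t)=-\int_0^1\rho(t-v)\beta(v)\,dv<0.$$

Finally, $\rho(v+\delta)\le e^{-\delta(1+v)^2}\rho(v)$ for $v,\delta\ge0$, which gives (10). $\square$
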